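# Light-Tailed Delay and Throughput 1−ε from a Single Non-Monotone Backoff Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Zhang showed that, for increasing backoff functions and under the mean field approximation, a non-zero asymptotic throughput calls for exponentially growing windows and hence for a power law access delay. We show that this tradeoff disappears when both assumptions are removed. We analyze the exact process of $N$ saturated nodes on a collision channel, with uniform backoff counters and no retry limit. For every $\varepsilon>0$ we construct one window sequence such that, for every $N$, the throughput is at least $1-\varepsilon$ and the delay has an exponential tail, with constants that depend on $N$ and $\varepsilon$. The sequence is not monotone and contains windows of size one. It equals 2 outside a set of stages of density zero, and its asymptotic average is $O(1/\varepsilon)$. We also prove that this order of the average window is optimal, that $\varepsilon$ cannot be zero, and that no nondecreasing sequence combines a light tail with stable throughput. The construction is an existence result, and its constants are far too large for practical use.

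## I. INTRODUCTION

In a backoff protocol, a packet that has collided $k$ times waits for a random time drawn from a window of size $W_k=g(k)W_0$, and a success resets $k$ to zero. Such protocols are usually studied through Bianchi's mean field approximation [2], in which every attempt collides independently with the same probability. In that model, exponential backoff keeps a non-zero throughput as the network grows [3], but its access delay has a power law tail [4], [5].

Bi and Zhang [1] traced both properties to the growth of $g$. In the mean field model, an increasing $g$ that grows at least exponentially gives stable throughput and an infinite delay moment. A subexponential $g$ gives finite moments and vanishing throughput. This leads to three questions.

- **Q1:** Does the tradeoff hold for every backoff function in the exact model?
- **Q2:** If not, how light can the delay tail be, and how slowly can the windows grow, while the throughput stays stable?
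- **Q3:** What cost remains?

Regarding **Q1**, the closest work besides [1] is that of Sun and Dai [6], who obtain a related tradeoff for increasing windows by a fixed point analysis. Combes, Mathieu and Bonald [7] study the exact saturated chain of memoryless exponential backoff and find metastable behavior that the mean field misses. Goldberg and Lapinskas [8] proved Aldous's conjecture [9] that every backoff protocol is unstable under Poisson arrivals from an infinite population. Their theorem concerns an open system, whereas ours has a fixed population.

Regarding **Q2**, several ingredients of our construction have precedents. Håstad, Leighton and Rogoff [10] used the capture of the channel by one node to prove stability of superlinear polynomial backoff with queues. Non-monotone windows are known to help with batch arrivals [11]. Deliberate collisions serve as signals in [12] and [13], where nodes can also listen to the channel. We know of no published backoff function that combines an exponential delay tail with stable saturation throughput.

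Our contributions are as follows.

- **C1:** We construct a non-monotone backoff function with $W_0=1$ that has throughput at least $1-\varepsilon$ and light-tailed delay for every $N$. The mean field approximation predicts zero asymptotic throughput for the same function.
- **C2:** Its windows have bounded average, so $W_k=O(k)$.
- **C3:** A light tail forces the asymptotic average window $\mu$ to be finite, and a fraction at least $1/\mu$ of the slots is then lost as $N\to\infty$. Our construction meets this bound up to a constant factor.

Contribution **C3** also explains the difficulty. With a bounded average window, every node transmits in a constant fraction of the slots, however large $N$ is. High throughput is then possible only if the nodes waste the *same* slots. They must synchronize without knowing $N$, although every success erases the state of its sender.

Section II gives the model and Section III lists the results. Section IV constructs the backoff function. Sections V and VI analyze its delay and throughput, and Section VII concludes.

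## II. SYSTEM MODEL AND PRELIMINARIES

### A. Backoff protocol operations

There are $N$ continuously backlogged nodes. Time $t$ is the end of slot $t$. A slot is a success if exactly one node transmits in it.

A backoff function is a sequence of positive integers $(W_k)_{k\ge0}$. Each packet has independent *gaps* $G_k$, uniform on $\{1,\dots,W_k\}$, so a gap is the backoff counter plus one. The packet transmits $G_k$ slots after entering stage $k$. After a collision it enters stage $k+1$. After a success the node starts a new packet at stage 0. All nodes start a packet at time 0.

The state of a node consists of its stage and its *residual window*, which is $W_k$ minus the time already spent at the stage. The time to its next transmission is uniform on the residual window, so the network is a Markov chain. The stage of a node *in* a slot is its stage at the beginning of that slot.

The *free motion* of a packet is the trajectory it would follow if all its attempts collided, as in the externally jammed channel of [9]. Given the current state, free motions are independent. Each packet follows its free motion until it is delivered.

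### B. Throughput and medium access delay

Define
$$S_N=\liminf_{t\to\infty}\frac1t\,E[\text{successes in slots }1,\dots,t],\qquad T_k=\sum_{i<k}W_i,\qquad \mu=\limsup_{k\to\infty}\frac{T_k}{k}.$$
Let $X_i(t)$ be the total number of slots spent at the head of the line by the packet that node $i$ holds in slot $t$.

**Definition 1:** The delay is *light-tailed* for $N$ nodes if there are $C,\gamma>0$ such that $P(X_i(t)>x)\le Ce^{-\gamma x}$ for all $i$, $t\ge1$ and $x\ge0$.

**Remark 1:** The bound is uniform in $t$, so it covers both the first packet and the long run. We measure time in slots. Fixed unequal durations of idle, successful and collided slots change the delay and the throughput loss by at most constant factors.

### C. A lower bound on the chance of success

A node is *$h$-flexible* if at most $h/4$ of the $h$ stages after its current stage have window one.

**Lemma 1:** Let $h\ge4$. Suppose that the residual window and the next $h$ windows of node $x$ are at most $w$, and that all other nodes are $h$-flexible. Then $x$ succeeds within $h$ slots with probability at least $(2hw)^{-hN}$.

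*Proof:* We first show that the free motion of a flexible node skips slot $h$ with probability at least $(2h)^{-h}$. Let $k$ be its stage, and let $i\le h-1$ be the largest index with $W_{k+i}\ge2$. Then $h-1-i\le h/4$. Among stages $k+1,\dots,k+i-1$, at least $h-2-h/4\ge h/4$ have window at least 2.

Prescribe a transmission in slot 1, gap 2 at $h-1-i$ of these stages, and gap 1 at the other stages before $k+i$. The node then enters stage $k+i$ at time $h-1$, and gap 2 skips slot $h$. If the plan meets a window or residual window of size at least $2h$, prescribe instead a wait longer than $h$ there, and stop. There are at most $h$ prescriptions, each of probability at least $1/(2h)$.

Independently, the free motion of $x$ transmits in all $h$ slots with probability at least $w^{-h}$. On these events nobody succeeds before $x$, and $x$ succeeds by slot $h$. ∎

We use Lemma 1 in repeated trials: wait until its hypothesis holds, let $h$ slots pass, and repeat. By the strong Markov property, the probability of $i$ failed trials is exponentially small in $i$.

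## III. MAIN RESULTS

Fix $\varepsilon\in(0,1)$. The first three statements concern the non-monotone function of Section IV, which depends only on $\varepsilon$.

- **Small windows:** $W_k=2$ outside a set of density zero, and $\mu=O(1/\varepsilon)$ (Section IV).
- **Light-tailed delay:** The delay is light-tailed for every $N$ (Theorem 1).
- **Throughput stability:** $S_N\ge1-\varepsilon$ for every $N$ (Theorem 2).
- **Remaining cost:** Any backoff function that is light-tailed for some $N\ge2$ has $\mu<\infty$ and $\limsup_N S_N\le1-1/\mu$. If it is also nondecreasing, then $S_N\to0$ (Theorem 3).

The function consists of one *level* for each sufficiently large integer $j$. A network of $j$ nodes repeatedly enters level $j$ together and collides there for a long period. It then reaches large windows, where one node holds the channel for a much longer period. Fewer than $j$ nodes almost never get past the beginning of the level.

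## IV. CONSTRUCTION OF THE BACKOFF FUNCTION

### A. Structure of a level

Put $\Lambda=\lceil5/\varepsilon\rceil$ and $\delta_j=1/\lceil\sqrt j\rceil$. Choose $j_0$ such that $2^{1-j_0}\le\varepsilon/6$ and, for all $j\ge j_0$, with $\delta=\delta_j$,
$$\delta\le0.01,\qquad \frac4\delta\le\frac j8,\qquad \frac{2j}{\delta}\Big(1-\frac\delta2\Big)^{j/8-1}+P\big(\mathrm{Bin}(j,\tfrac14)<\tfrac j8\big)\le0.01.\tag{1}$$
Choose integers $m_0\ge8$ and $V$ with
$$j_0(1-32^{-8j_0})^{\lfloor m_0/8\rfloor}\le\varepsilon/6,\qquad V\ge12j_0m_0/\varepsilon.\tag{2}$$
The sequence begins with $W_0=W_1=1$ and $W_2=V$. Levels $j_0,j_0+1,\dots$ follow.

A *burst* is a run of stages with window 1. A *drift* is a run of stages with window 2. A *sleep* is a single stage with a larger window. Level $j$ has five consecutive parts.

1. **Lobby:** a drift of $b$ stages.
2. **Filter:** $n$ blocks, each a burst of $6u$ stages followed by a drift of $2(j-2)u$ stages.
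3. **Ramp:** blocks $s=0,\dots,\sigma-1$, with $\ell_s=10^s\ell_0$. Block $s$ is a sleep with window $\ell_s$, a drift of $\ell_s/100$ stages, and a burst of $\delta\ell_s$ stages. A last sleep with window $\ell_\sigma=:100D$ follows.
4. **Cruise:** blocks $r=1,\dots,R$, with $R=\lceil D^{0.2}\rceil$. Block $r$ is a drift of $2\alpha_r$ stages and a burst of $D-3\alpha_r$ stages, where $\alpha_r=\lfloor(1-\delta)D/3\rfloor-rz$ and $z=\lceil D^{0.6}\rceil$. The last burst is lengthened by $F=\lceil D^{1.15}\rceil$ stages.
5. **Park:** $2\Lambda R$ stages with window $D$.

Apart from the extension $F$, every cruise block has mean duration $D$ in free motion. Put $L=RD$.

### B. Two basic estimates

Let $K$ be the number of stages before level $j$, and let $w$ be the largest window among them. The *truncated network* has $N\le j$ nodes, and all windows after level $j$ are replaced by 2. We use the following terms in this network.

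- *Long bursts* are the bursts of the ramp and cruise of level $j$.
- *Large stages* are the sleeps and park stages of level $j$.
- A node is *within $m$* of a burst if its current stage or one of its next $m$ stages lies in that burst.
- A node is *loud* if it is within $H:=8(K+6u)$ of a long burst.

A node that is not loud is $H$-flexible, since at most $K+6u+3H/(j+1)\le H/4$ of its next $H$ windows equal one.

Suppose that node $x$ neither succeeds nor visits a large stage during $m$ slots. In the first $m-w(H+1)$ of them, its current and next $H$ windows are at most $w$. Repeated trials of Lemma 1 therefore give, from any state,
$$P\left(\begin{array}{c}\text{for }m\text{ slots, }x\text{ neither succeeds nor visits a large stage,}\\ \text{and no other node is loud}\end{array}\right)\le C_1e^{-c_1m}.\tag{3}$$
Here $C_1,c_1>0$ depend only on $j,w,H$.

The second estimate concerns the filter. Its bursts occupy a fraction $2/j$ of its mean duration. Thus $j$ nodes can keep two bursts active at all times, but $j-1$ nodes typically cannot.

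**Lemma 2:** There is $\gamma_0>0$, depending only on $j$ and $K$, with the following property. Let $u\ge32Kj^2$ and $b\ge2ju$, and let $m$ be sufficiently large in terms of $j,K,u$. From any state, the probability is at most $e^{-\gamma_0m}$ that, throughout the next $m$ slots,

- a given packet is in the filter,
- no node is loud, and
- at most $j-1$ nodes are in the lobby or the filter.

*Proof:* See Appendix A. ∎

### C. Choice of parameters

The parameters of level $j$ are chosen in the following order.

1. Take $u\ge32Kj^2$ with $\ln(2ju)\le\gamma_0u/1000$.
2. Take $m_1\ge1$ with $jC_1e^{-c_1m_1}\le2^{-j-2}$. Put $H'=H+2m_1$, $q=2jH'+1$ and $A=24\Lambda(j+2)(q+\Lambda)$.
3. Take $b\ge4j(m_1+3uj)$, and also at least four times the value $AL$ of the previous level. For $j=j_0$, replace the second condition by $b\ge4V$.
4. Take $\ell_0$ to be a multiple of $200/\delta$ that exceeds $w$, $3uj/\delta$, $200H'$ and $(1260j(j+q)H'^2)^2$.
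5. Take $\sigma$, and hence $D$, sufficiently large. Put $n=2\lceil3\ln D/(\gamma_0ju)\rceil$ and $f=nju/2$.

In the analysis of a level, asymptotic notation refers to $D\to\infty$ with all earlier choices fixed. It is uniform in the starting state.

The filter has at least $4f$ stages, with $f=\Theta(\ln D)$, and
$$e^{-\gamma_0f}\le D^{-3},\qquad(2ju)^{-jn}=\Omega(D^{-0.006}).\tag{4}$$

Each filter or ramp burst is at most $100\delta$ times as long as the drift before it. Each cruise burst is at most $4\delta$ times as long as its drift, and the extension $F$ is at most $\delta$ times the total cruise drift. Hence
$$\text{the bursts of levels}\ge j\text{ that start by stage }k\text{ have total length at most }100\delta_jk.\tag{5}$$
Sleeps and park stages are also a vanishing fraction of the stages before them. So $W_k=2$ outside a set of density zero.

The window $\ell_0$ is at most the length of the filter, and each later sleep window is 1000 times the length of the previous drift. The park windows sum to at most $4\Lambda$ times the length of the cruise. Therefore
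$$\mu\le1002+4\Lambda=O(1/\varepsilon).$$

## V. ANALYSIS OF THE TAIL OF MEDIUM ACCESS DELAY

**Theorem 1:** For the backoff function of Section IV and every $N$, the delay is light-tailed, with constants that depend on $N$ and $\varepsilon$.

*Proof:* Choose $C_0$ with $T_k\le C_0k$ for all $k$. Choose $j\ge j_0$ with $1800N\delta_j\le1/(4C_0)$, and let $h=4K$ for this level. Say that a node *obstructs* if it is within $h$ of a burst of level at least $j$. A node that does not obstruct is $h$-flexible.

Each such burst has at least $h$ stages and follows a drift of at least $2h$ stages. It therefore makes a packet obstruct for at most three times its length. In its first $x$ slots, a packet can obstruct only because of bursts that start by stage $x+h$, and it cannot obstruct at all if $x<h$. By (5), it obstructs in at most $600\delta_jx$ of those slots.

Let $M(t)$ be the largest age of a head-of-line packet at time $t$. Suppose that $M(s)\le2a$, and that a packet starts at time $s$ and is undelivered at time $s+a$. The packets held by any one node during $(s,s+a]$ have spent at most $3a$ slots in total at the head of the line by time $s+a$. So at most $a/(4C_0)$ slots of this interval contain an obstructing node.

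The tagged packet passes at least $a/C_0-1$ stages. Windows other than 2 have density zero. Hence, for large $a$, there are at least $a/(2C_0)$ slots in which its current and next $h$ windows are at most 2.

The hypothesis of Lemma 1 thus holds in at least $a/(4C_0)$ slots. By repeated trials, the event under consideration has probability at most $e^{-\gamma a}$ for a given node, for some $\gamma>0$ and all large $a$. Splitting according to the value of $M(t)$ gives
$$P(M(t)\ge a)\le\sum_{a'=a}^{t}\Big[Ne^{-\gamma a'}+P\big(M(t-a')>2a'\big)\Big].$$

Take $a_1$ so large that this inequality holds, and $\sum_{a'\ge a}(N+1)e^{-\gamma a'}\le e^{-\gamma a/2}$, for all $a\ge a_1$. Induction on $t$ gives $P(M(t)\ge a)\le e^{-\gamma a/2}$ for all $t$ and all $a\ge a_1$. Finally, for an integer $x$, the event $X_i(t)>2x$ implies $M(t-1)\ge x$ or $M(t-1+x)\ge x$. ∎

## VI. STABILITY OF SATURATION THROUGHPUT

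Subsections A and B concern the truncated network of a fixed level $j$.

### A. Recovery from an arbitrary state

**Definition 2:** A state is

- *clear* if at most one node is within $H'$ of a long burst;
- *calm* if every node is either before the filter, or beyond the filter and not within $\ell_0/200$ of a long burst;
- a *base state* if every node is before the filter or in its first $f$ stages.

A slot is *covered* if at least two nodes are in long bursts in it. A covered slot is a collision.

By Lemma 2, (3), (4) and a union bound, the following statements hold throughout any given $AL$ slots with probability $1-o(1)$.

- **(F1)** No packet spends $f$ consecutive slots in the filter while no node is loud and at most $j-1$ nodes are in the lobby or filter.
- **(F2)** No node passes $\lceil\ln^2D\rceil$ consecutive slots without a success or a large stage while no other node is loud.

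**Lemma 3:**

(a) From a clear state, a calm state is reached within $H'$ slots with probability at least $0.9$.

(b) From a calm state, a base state is reached within $(2\Lambda+1)L$ slots with probability at least $0.9$. If no node is in the park, $101D$ slots suffice.

(c) Suppose that a calm state has no node in the ramp or cruise. With probability $1-o(1)$, a base state is reached at most $D$ slots after all packets now in the park have left it or been delivered.

*Proof:* (a) Let $x$ be the node within $H'$ of a long burst, if there is one. No other node can become loud in $2m_1$ slots. By (3), with probability at least $0.99$, $x$ succeeds or visits a large stage within $m_1$ slots.

In the following $m_1$ slots nobody is loud. With probability at least $0.99$, every node succeeds or visits a large stage during them. At their end, each node is at most $m_1$ stages past stage 0 or past a large stage. This state is calm.

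(b) Call the packets initially beyond the filter *old*. Run the network until all old packets are delivered or some node becomes loud. By (F1), the other packets do not pass the first $f$ stages of the filter in this period.

An old packet can become loud only by surviving at least $\ell_0/200-H\ge m_1$ drift slots after it first comes within $\ell_0/200$ of a long burst. By (3), the probability that any old packet does so is at most $0.01$.

Otherwise, by (F2), each old packet is delivered within $\lceil\ln^2D\rceil$ slots of first being outside the large stages. A sleep lasts at most $100D$ slots, and the park at most $2\Lambda L$ slots. When the last old packet is delivered, the state is a base state.

(c) Here an old packet has no long burst ahead, so the same proof can fail only through (F1) or (F2). ∎

An uncovered slot need not begin in a clear state, because a node may be about to enter a burst. The next lemma shows that such coincidences are unlikely to keep recurring.

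**Lemma 4:** From any state, with probability at least $1/2$, one of the first $q$ uncovered slots begins in a clear state.

*Proof:* See Appendix B. ∎

The windows up to the end of the cruise sum to at most $2L$, so at most $2L$ consecutive slots are covered. By Lemmas 3 and 4, any state leads to a base state within $3(q+\Lambda)L$ slots with probability at least $1/3$. After $2(j+2)$ repetitions,
$$P\big(\text{no base state within }AL/(4\Lambda)\text{ slots}\big)\le2^{-j-2}.\tag{6}$$

### B. The productive cycle

A *lock* occurs at time $t$ if at least two nodes were in cruise bursts in each of the last $D$ slots.

**Lemma 5:** Let $N=j$. From a base state, a lock occurs within $10D$ slots with probability at least $D^{-0.02}$.

*Proof:* See Appendix C. ∎

Unsuccessful attempts to lock take time $O(D)$ each, whereas a lock yields about $\Lambda D^{1.2}$ successes. The locks therefore dominate.

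**Lemma 6:** Let $N=j$. From a base state, with probability $1-o(1)$, the network delivers at least $(\Lambda-1)L$ packets and then returns to a base state, all within $(\Lambda+2)L$ slots.

*Proof:* **Step 1: a lock occurs by time $D^{1.1}$.** Until that time no packet can reach the last cruise block. The windows before the cruise sum to at most $120D$, so $200D$ consecutive covered slots produce a lock.

By Lemma 4, such a run or a clear state occurs within $q(200D+1)$ slots with probability at least $1/2$. From a clear state, apply Lemmas 3 and 5. Thus every period of $400qD$ slots before time $D^{1.1}$ contains a lock with conditional probability at least $D^{-0.02}/3$. There are $\Omega(D^{0.1})$ disjoint periods. Hence the first lock time $t_0$ is at most $D^{1.1}$ with probability $1-o(1)$.

**Step 2: the lock persists.** By Hoeffding's inequality, the free duration of a cruise drift differs from its mean $3\alpha_r$ by more than $z$ with probability at most $2e^{-2D^{0.2}}$. With probability $1-o(1)$, this happens for no cruise drift of any packet that starts by time $D^{1.1}$.

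Follow the free motions of the packets present at $t_0$. Suppose that cruise burst $r<R$ of one of them occupies the slots $(s_r,e_r]$. The burst lengths increase by $3z$ per block, so
$$e_{r+1}\ge e_r+D-z,\qquad s_{r+1}\le s_r+D-2z.$$
Thus burst $r+1$ contains burst $r$ shifted by $D-z$.

Let $t_1$ be the first time at which one of these packets finishes its last burst. If a packet is in a cruise burst in slot $t$, and $t+D-z\le t_1$, then it is also in a cruise burst in slot $t+D-z$. The $D$ slots ending at $t_0$ are covered, so by induction all later slots up to $t_1$ are covered. The actual motion therefore agrees with the free motion up to $t_1$.

Every packet enters the cruise by time $D^{1.1}+120D$. Hence it starts its last burst within $2D^{1.1}$ of time $L$. Since $D^{1.1}=o(F)$, all packets have started their last burst by $t_1$. In free motion they all finish it by $t_2=L+2F$.

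**Step 3: one node captures the channel.** The free motions contain $2\Lambda Rj$ park transmissions. Any two of them fall in equal or adjacent slots with probability at most $3/D$. Since $R^2/D\to0$, with probability $1-o(1)$ no two do. By Chebyshev's inequality, with probability $1-o(1)$ each free motion spends $\Lambda L+o(L)$ slots in the park.

On these events a success occurs between $t_1$ and $t_2+D$. Indeed, if none has occurred by $t_2$, all nodes are in the park and the next transmission is alone. At the first such success no other node is in a burst, so all other nodes are in the park.

Since $W_0=W_1=1$, the successful node now transmits in every slot. A park transmission moves it to stage 1, and it succeeds again in the next slot. The other nodes cannot succeed, so they follow their free motions.

This continues until the first of them leaves the park, at time $(\Lambda+1)L+o(L)$. By then $\Lambda L-o(L)$ packets have been delivered. The state is calm, with no node in the ramp or cruise. The remaining packets leave the park or are delivered within $o(L)$ slots, and Lemma 3(c) completes the proof. ∎

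Let $\mathcal G_j$ be the set of states in which every node is before the midpoint of the lobby of level $j$.

**Lemma 7:** Start the truncated network from any state.

(a) If $N<j$, the state at time $AL$ lies in $\mathcal G_j$ with probability at least $1-2^{-j}$. If all nodes start at stage 0, this holds at each time up to $AL$.

(b) If $N=j$, the expected number of successes in $AL$ slots is at least $(1-2^{-j})(1-4/\Lambda)AL$.

*Proof:* In both cases, first use (6) to reach a base state.

(a) Since $N<j$, (F1) then keeps every packet before the filter or within its first $2f$ stages. So nobody becomes loud or reaches a large stage. By (3), every node succeeds in the last $m_1$ slots, except with probability $2^{-j-2}$. All stages are then at most $m_1<b/2$. The total failure probability is at most $2^{-j-1}+o(1)$.

The initial state is a base state, so for it the same argument applies at each time from $m_1$ on. Earlier times are trivial.

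(b) Apply Lemma 6 successively, at most $A$ times. All these cycles complete as stated with probability $1-o(1)$. The number of successes is then at least
$$\frac{\Lambda-1}{\Lambda+2}\Big(A-\frac A{4\Lambda}-\Lambda-2\Big)L\ge\Big(1-\frac4\Lambda\Big)AL.\qquad∎$$

### C. Throughput for every network size

**Theorem 2:** The backoff function of Section IV has $S_N\ge1-\varepsilon$ for every $N\ge1$.

*Proof:* Write $A_jL_j$ for the value $AL$ of level $j$. The lobby of level $j+1$ has at least $4A_jL_j$ stages. So, from a state in $\mathcal G_{j+1}$, the actual and truncated networks agree for $A_jL_j$ slots.

We claim that, for all $t$ and all $j\ge j_0$ with $j>N$,
$$P(\text{state at time }t\notin\mathcal G_j)\le2^{1-j}.\tag{7}$$
Use induction on $t$, for all such $j$ together. For $t\le A_jL_j$, apply Lemma 7(a). For larger $t$, the state at time $t-A_jL_j$ is outside $\mathcal G_{j+1}$ with probability at most $2^{-j}$, and Lemma 7(a) adds at most $2^{-j}$.

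If $N\ge j_0$, combine (7) for $j=N+1$ with Lemma 7(b) for $j=N$. This gives
$$S_N\ge(1-2^{-N})^2(1-4/\Lambda)\ge1-\varepsilon.$$

Clearly $S_1=1$, so let $2\le N<j_0$. After slot 2, at most one node is at a stage below 2, because such a node prevents all others from succeeding. A node can then enter stage 2 only by colliding with a node that moves to a stage above 2. Hence, from time $V+2$ on, the nodes are never all at stage 2. A later slot $t$ is therefore a success unless some node is above stage 2 at time $t-1$ or at time $t$.

A node is above stage 2 at a given time only in one of two cases.

- It transmitted from stage 2 in the last $m_0$ slots. By the renewal theorem, such times have long-run frequency at most $2Nm_0/V\le\varepsilon/6$.
- It stayed above stage 2 throughout those slots. Starting from $\mathcal G_{j_0}$, all nodes remain 8-flexible for $m_0$ slots, and Lemma 1 applies with $w=2$. By (7) and (2), this case has probability at most $\varepsilon/3$ over all nodes.

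Thus $1-S_N\le2(\varepsilon/6+\varepsilon/3)=\varepsilon$. ∎

**Remark 2:** The mean field equations used in [1] are
$$\tau=\frac{2}{1+(1-P_c)\sum_kP_c^kW_k},\qquad P_c=1-(1-\tau)^{N-1}.$$
As in [1, Theorem 2], $W_k=O(k)$ keeps $\tau$ bounded away from zero whenever $P_c$ is bounded away from one. Every sequence of solutions therefore has $P_c\to1$, and the predicted throughput $N\tau(1-P_c)$ tends to zero. For our function the approximation thus predicts 0, while the true value is at least $1-\varepsilon$.

### D. The remaining cost

**Theorem 3:** Let $(W_k)$ be any backoff function.

(a) If the delay is light-tailed in the sense of Definition 1 for some $N\ge2$, then $\mu<\infty$.

(b) If $\mu<\infty$, then $\limsup_NS_N\le1-1/\mu$.

(c) If $\mu<\infty$ and $(W_k)$ is nondecreasing, then $S_N\to0$.

*Proof:* (a) At stage $i$, the first packets of two given nodes choose the same gap, of size at least $W_i/2$, with probability at least $1/(2W_i)$. If they do so for all $i<k$, they collide $k$ times. By the AM–GM inequality,
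$$Ce^{-\gamma T_k/2}\ge P\big(X_1(1)>T_k/2\big)\ge(2T_k/k)^{-k}.$$
Taking logarithms and dividing by $k$ shows that $T_k/k$ is bounded.

(b) For $\mu'>\mu$, choose $C'$ with $T_k\le\mu'k+C'$ for all $k$. In $t$ slots, some node has at most $t/N$ successes. If it makes $Y$ transmissions, summing over its packets gives
$$t\le\mu'(Y+1)+C'(t/N+1).$$
At least $Y-t/N$ slots are collisions. Hence $1-S_N\ge(1-C'/N)/\mu'-1/N$. Let $N\to\infty$ and then $\mu'\downarrow\mu$.

(c) The windows are bounded by some $w$. Given the state, the nodes transmit independently, each with probability at least $1/w$. So $S_N\le N(1-1/w)^{N-1}$. ∎

**Remark 3:** On numerical evidence, [1] classifies linear and sublinear polynomial backoff as light-tailed. These functions have $\mu=\infty$, so Theorem 3(a) rules this out in the exact model. They are also heavy-tailed in the mean field model. There, for $0<P_c<1$ and $\lambda>0$, Jensen's inequality gives $E[e^{\lambda X}]\ge(1-P_c)P_c^ke^{\lambda T_k/2}$, which is unbounded in $k$.

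## VII. CONCLUSIONS

In the exact saturated model, stable throughput requires neither exponential window growth nor heavy-tailed delay. One non-monotone sequence, containing windows of size one, gives throughput at least $1-\varepsilon$ and an exponential delay tail for every network size. A light tail always costs a positive fraction of the slots in large networks. That fraction can be made arbitrarily small, and the average window needed is of order $1/\varepsilon$.

The result concerns the class of the tail for each fixed $N$. The construction relies on very long periods of collision and capture, and it gives no useful delay or fairness guarantee on practical time scales. We have not determined the best dependence of the tail constants on $N$.

## APPENDIX A: PROOF OF LEMMA 2

Put $h=4K$, so that $H\ge2h$ and $u\ge8hj^2$. Say that a node *blocks* if it is within $2h$ of a filter burst. Work on the event described in the lemma.

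**Counting the blocked slots.** Let $B$ count the pairs (node, slot) in which the node is in a filter burst. Let $Z$ count the drift stages of the lobby and filter that are begun and completed during the $m$ slots. Every visit of a node to a burst, except its first, follows $2(j-2)u$ such stages. Hence
$$B\le6uj+3Z/(j-2).$$

Apply the maximal form of Hoeffding's inequality to the successive drift gaps of each node. Except with probability $je^{-m/(2j^2)}$, the $Z$ stages last at least $3Z/2-m/2$ slots in total. At most $j-1$ nodes are in the lobby or filter, so
$$B+3Z/2-m/2\le(j-1)m.$$
Eliminating $Z$ gives $B\le(2-1/j)m+6uj$.

A node blocks for at most $4h$ slots on each approach to a burst, and its approaches are at least $u$ slots apart. This adds at most $4hj(m/u+1)\le m/(2j)+4hj$ pairs. In total there are at most $(2-1/(2j))m+6uj+4hj$ blocking pairs.

Consequently, for large $m$, there are at least $m/(5j)$ slots in which at most one node blocks and the given packet has at least $2h$ filter stages ahead.

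**Using these slots.** In such a slot, every node that does not block is $h$-flexible. By Lemma 1, the blocking node, if there is one, succeeds within $h$ slots with probability at least $(4h)^{-hj}$. At that moment all nodes are $h$-flexible, because each has restarted or advanced by at most $h$ stages. If the given packet is still undelivered, Lemma 1 now applies to it.

Each such slot therefore starts a trial of $2h$ slots that delivers the packet with probability at least $(4h)^{-2hj}$. On our event, at least $m/(10hj)-1$ disjoint trials fail. The probability of the event is thus at most
$$je^{-m/(2j^2)}+\big(1-(4h)^{-2hj}\big)^{m/(10hj)-1}.$$
Both decay rates depend only on $j$ and $K$. ∎

## APPENDIX B: PROOF OF LEMMA 4

Successes occur only in uncovered slots, so only the first $j+q$ packets matter. A *passage* is a pair consisting of one of these packets and a long burst. It is *fresh* if the packet enters the drift before that burst after time 0.

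A passage *marks* the slots in which its packet is within $H'$ of the burst but not yet in it. There are at most $2H'$ of these approach marks. The passage also marks the slot in which the packet is at the last stage of the burst. At most $j$ passages that are not fresh produce marks.

**Marks are separated.** We claim that, with probability at least $1/2$, no mark of a fresh passage equals or is adjacent to a mark of another passage.

Reveal all the gaps of a drift when the packet enters it, or at time 0 if the packet is already there. This determines the marks the passage will produce unless the packet is delivered first.

Consider the start of a fresh passage whose drift has $\nu$ stages. Its marks lie at least $\nu-H'\ge2$ slots ahead, so they cannot conflict with marks of finished passages. At most $j$ other passages are under way, each with at most $2H'+1$ potential marks already determined.

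The start of the new burst is a known time plus a $\mathrm{Bin}(\nu,1/2)$ variable, whose point probabilities are at most $\nu^{-1/2}$. The new marks lie in the $2H'$ slots before this start and at one fixed distance after it. So at most $j(2H'+1)(2H'+5)\le21jH'^2$ values of the start can cause a conflict.

Over the long bursts of one packet,
$$\sum\nu^{-1/2}\le15\ell_0^{-1/2}+R\sqrt{2/D}=15\ell_0^{-1/2}+o(1).$$
By the choice of $\ell_0$, a union bound over the $j+q$ packets gives a conflict probability of at most $1/4+o(1)$. This proves the claim.

**Separation gives a clear state.** Suppose that the marks are separated and that none of the first $q$ uncovered slots begins in a clear state. Each of these slots then carries an approach mark. We show by induction that none of these marks is fresh.

Slot 1 has no fresh mark. For a later slot there are two cases.

- If the previous slot is uncovered, it carries a mark that is not fresh, by induction.
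- If the previous slot is covered, some long burst ended in it, so it carries a mark of a different passage.

In both cases, separation excludes a fresh approach mark in the current slot. But the passages that are not fresh have at most $2jH'<q$ approach marks, a contradiction. ∎

## APPENDIX C: PROOF OF LEMMA 5

By (3), with probability at least $0.99$ every node succeeds in the first $m_1$ slots. All stages are then at most $m_1$. We now specify free motions under which every slot has at least two transmitters until a lock occurs. The actual motions then coincide with them.

**Lobby.** Let every node transmit in each of the next $K$ slots, which brings all nodes into the lobby. Label a node of lowest stage as node 1. Delay the other nodes one at a time by gaps of 2, while the rest use gaps of 1, until node $i$ is exactly $3u(i-1)$ stages behind node 1. This takes at most $2j(m_1+3uj)$ slots and fits in the lobby.

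Then use gaps of 1 up to the filter. The probability of these choices is bounded below independently of $D$.

**Filter.** Require each of the first $n-1$ drifts of every node to last exactly $3(j-2)u$ slots. This is the modal duration, so it has probability at least $1/(2ju)$. Measured from the entry of node 1, node $i$ is then in a burst in the slots
$$3u(i-1)+3jur+\{1,\dots,6u\},\qquad0\le r<n.$$
Each slot from $3u+1$ to $3ujn$ lies in two bursts, and in earlier slots all nodes transmit. Prescribe gaps of 1 in the last drift. By (4), these requirements have probability $\Omega(D^{-0.006})$.

**Ramp.** Reset the clock so that node 1 leaves the filter at time 0. All nodes leave it by time $3uj<\delta\ell_0$. Let $E_s$ be the event that

- the free motions up to the end of ramp block $s$ give at least two transmissions in each slot $1,\dots,\ell_s$, and
- at least $j/8$ nodes finish block $s$ by time $\ell_s/2$.

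The event $E_0$ has a positive probability that does not depend on $D$. To see this, let nodes 1 and 2 use gaps of 1 throughout block 0, which handles the slots up to $\ell_0/100+\delta\ell_0$. Choose the sleeps of at most $2/\delta$ further nodes so that their bursts, in pairs, occupy consecutive intervals containing the remaining slots. Let all other gaps be 1.

For $s\ge1$, condition on any outcome of the earlier blocks that satisfies $E_{s-1}$. At least $j/8$ nodes start block $s$ by time $\ell_s/20$. Cover $(\ell_s/10,\ell_s]$ by at most $2/\delta$ intervals $(a,a+\delta\ell_s/2]$ with $\ell_s/10\le a<\ell_s$.

Consider one of these nodes, with start time $t\le\ell_s/20$ and drift duration $Y\le\ell_s/50$. Its burst contains a given interval if its sleep gap lies in
$$[\,a-\delta\ell_s/2-t-Y,\ a-t-Y\,]\subset[1,\ell_s].$$
This has probability at least $\delta/2$, independently across nodes.

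Moreover, every node starts block $s$ by time $3uj+1.03\sum_{r<s}\ell_r\le\ell_s/8$. It finishes by time $\ell_s/2$ if its sleep gap is at most $\ell_s/4$, which has probability $1/4$.

By (1), the conditional probability of $E_s$ is at least $0.99$. Since $10^\sigma\le100D$,
$$P(E_{\sigma-1})=\Omega(0.99^\sigma)=\Omega(D^{-0.005}).$$

**Entering the cruise.** On $E_{\sigma-1}$ there is no success up to time $\ell_{\sigma-1}=10D$, and at least $j/8$ nodes start the last sleep by time $5D$. Split $(8D,9D]$ into $2/\delta$ intervals of $\delta D/2$ slots. Assign two of these nodes to each interval, which is possible by (1).

The first cruise drift lasts at most $2D$ slots, and the first cruise burst has at least $\delta D$ stages. So each assigned node, independently with probability at least $\delta/200$, chooses a sleep gap that makes this burst contain its interval. If all do so, a lock occurs at time $9D$.

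The lobby and filter take $O(\ln D)$ slots. The total probability is $\Omega(D^{-0.011})$, which exceeds $D^{-0.02}$ for large $D$. ∎
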